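\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Pauli}{\mathcal{P}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\makeedge}{\textnormal{\textsc{MakeEdge}}}
\DeclareMathOperator{\key}{key}
\renewcommand{\phi}{\varphi}

\title{Least Keys: A Short Proof of Canonicity and\\ Succinctness for Pauli-LIMDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To simulate a quantum circuit with a decision diagram, one must recognize when a new node is equivalent to an existing one.
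Pauli-LIMDDs identify states that differ by a Pauli string and a scalar.
Vinkhuijzen et al.\ proved that they have a canonical form, computable in time $O(n^3)$ per $n$-qubit node (for a fixed qubit order, with hashing and exact unit-cost complex arithmetic).
That proof and its later refinement rely on a classification of the admissible edge labels and on a separate construction of each node's signed stabilizer group.
We prove the same result with neither.
The canonical node is defined as the member of its class with the least key, so uniqueness is immediate.
The least key is attained among $O(n)$ candidates, and the candidates that tie generate all Pauli symmetries of the node.
We also give a self-contained proof that polynomial-size Pauli-LIMDDs strictly contain the union of stabilizer states and polynomial-size QMDDs.
\end{abstract}

\section{Introduction}

Classical simulators help to design and check quantum circuits, and each is efficient on the states whose structure it can exploit.
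The stabilizer formalism~\cite{gottesman,ag} exploits Pauli symmetries.
Decision diagrams~\cite{bryant} exploit repetition: the Quantum Multi-valued Decision Diagram (QMDD)~\cite{qmdd} keeps one copy of all subvectors that agree up to a scalar.
Vinkhuijzen, Coopmans, Elkouss, Dunjko and Laarman~\cite{limdd} combined the two in the Pauli Local Invertible Map Decision Diagram, here simply LIMDD, which keeps one copy of all subvectors that agree up to a scalar and a Pauli string.

Two theorems of~\cite{limdd} underpin this data structure.
The \emph{succinctness theorem} says that polynomial-size LIMDDs represent strictly more than stabilizer states and polynomial-size QMDDs together.
We reprove it in Sec.~\ref{sec:limdd}, and raise the QMDD lower bound given in~\cite{limdd} for the $n\times n$ cluster state from $2^{\lfloor n/12\rfloor}$ to $2^{\lceil n/2\rceil}$ for $n\geq2$.
The \emph{canonicity theorem}, which those authors single out as their main technical contribution, says that for a fixed qubit order each state has a unique reduced LIMDD.
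It also provides a procedure \makeedge{} that builds a reduced $n$-qubit node from reduced children in $O(n^3)$ operations.
Our main result, in Sec.~\ref{sec:canonicity}, is a simpler proof of this theorem.

The original proof has three parts.
A case analysis shows that five reduction rules leave only one diagram.
A second one classifies the edge labels that keep a node in its class.
Finally, a collection of algorithms for Pauli subgroups and cosets finds the least such label and the stabilizer group of the new node.
Sanders, Brand, Quist and Coopmans~\cite{sanders} recently streamlined the third part.
They use the first two as given, and derive the signed stabilizers by cases.

We avoid both classifications, that of the labels and that of the stabilizers.
Each vector gets a short \emph{key}, made from the canonical descriptions of its two halves, and a class is represented by its member with the least key.
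The Pauli strings that carry a vector to this member form a coset of its symmetry group.
Hence finding the canonical node and finding its symmetries are one problem, as in canonical labeling of graphs~\cite{babailuks,mckay}.
Linear algebra over $\F$ yields $O(n)$ candidate strings, and we simply compare their keys: the winner gives the node, and the ties span the coset.
The signs of stabilizers are never stored, because each scalar we need is one amplitude of a diagram that is already built.

\section{Preliminaries}
\label{sec:prelims}

We fix notation and prove the one fact about Pauli operators that both theorems use.
Vectors are not normalized, $\zero$ is the zero vector, and $\propto$ denotes equality up to a nonzero scalar.
The amplitude of an $n$-qubit vector $\phi$ at $y\in\F^n$ is $\phi(y)$.
We write $(\psi_0,\psi_1)$ for $\ket0\otimes\psi_0+\ket1\otimes\psi_1$ and call $\psi_0,\psi_1$ its \emph{halves}.

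\subsection{Pauli operators and stabilizer states}

Let $V_n=\F^{2n}$, ordered lexicographically.
For $p=(a_n,b_n,\dots,a_1,b_1)\in V_n$, put $W_p=X^{a_n}Z^{b_n}\otimes\dots\otimes X^{a_1}Z^{b_1}$ and call $a=(a_n,\dots,a_1)$ the \emph{$X$-part} of $p$.
Then
\begin{equation}\label{eq:pauli}
W_p\ket y=(-1)^{b\cdot y}\ket{y+a},\qquad W_pW_q=\pm W_{p+q},
\end{equation}
where the sign is computable in time $O(n)$.
Elements of $V_{n+1}$ are written $(x,z,q)$ with $x,z\in\F$ and $q\in V_n$.
They act on $\psi=(\psi_0,\psi_1)$ by
\begin{equation}\label{eq:action}
W_{(0,z,q)}\psi=\bigl(W_q\psi_0,\,(-1)^zW_q\psi_1\bigr),\qquad
W_{(1,z,q)}\psi=\bigl((-1)^zW_q\psi_1,\,W_q\psi_0\bigr).
\end{equation}
A \emph{LIM} is an operator $\lambda W_p$ with $\lambda\in\C\setminus\{0\}$.
The LIMs form a group, and its orbits are the \emph{isomorphism classes} of vectors.
The \emph{Pauli group} $\Pauli_n$ consists of the LIMs with $\lambda\in\{\pm1,\pm i\}$, that is, those whose square is $\pm I$.

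The \emph{symmetry space} of an $n$-qubit vector is
\[
S(\phi)=\{p\in V_n : W_p\phi\propto\phi\}.
\]
In particular, $S(\zero)=V_n$.
By~\eqref{eq:pauli}, $S(\phi)$ is a subspace that depends only on the class of $\phi$, and
\begin{equation}\label{eq:coset}
W_p\phi\propto W_q\phi\iff p+q\in S(\phi).
\end{equation}
A \emph{stabilizer state} is a vector $\phi\ne\zero$ fixed by $2^n$ elements of $\Pauli_n$.
Equivalently, $\dim S(\phi)=n$.
Indeed, for $p\in S(\phi)$ exactly one multiple of $W_p$ fixes $\phi$, and this multiple lies in $\Pauli_n$ because its square is a scalar that fixes $\phi$.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\psi=(\psi_0,\psi_1)$.
Then $q\in S(\psi_0)\cap S(\psi_1)$ if and only if $(0,z,q)\in S(\psi)$ for some $z\in\F$.
\end{lemma}
\begin{proof}
The `if' direction is read off from~\eqref{eq:action}.
For the converse, any $z$ works if a half is zero.
Otherwise both halves are eigenvectors of $W_q$.
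Their eigenvalues are equal or opposite, since $W_q^2$ is a scalar, and we take $z=0$ or $z=1$ accordingly.
\end{proof}

\subsection{Cost model and linear algebra}
\label{sec:model}

As in~\cite{limdd}, exact arithmetic and comparison of complex numbers have unit cost, and nodes are kept in a hash table whose lookups take time linear in the length of an entry.
We fix a total order on $\C\cup\{\infty\}$ for the comparisons.

An \emph{affine basis} of a $d$-dimensional affine space over $\F$ consists of $d+1$ points such that the space is the set of sums of an odd number of them.
For spaces given by $O(n)$ vectors of length $O(n)$, Gaussian elimination computes echelon bases, affine bases and intersections in time $O(n^3)$.
Given an echelon basis of $S$, we obtain $\min(p+S)$ in time $O(n^2)$ by clearing the pivot positions of $p$ from left to right.

\section{Local Invertible Map Decision Diagrams}
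\label{sec:limdd}

Sec.~\ref{sec:structure} recalls the data structure.
Sec.~\ref{sec:succinct} compares it with stabilizer states, QMDDs and matrix product states.

\subsection{The LIMDD data structure}
\label{sec:structure}

\begin{definition}[\cite{limdd}]
A \emph{LIMDD} is a directed acyclic graph arranged in levels.
Level $0$ holds one leaf, which represents the number $1$.
A node on level $j+1$ has a \emph{low} and a \emph{high} edge to level $j$, each labeled with a $j$-qubit LIM or with $0$.
An edge labeled $A$ into a node representing $v$ represents $Av$.
A node whose low and high edges represent $\psi_0$ and $\psi_1$ represents $(\psi_0,\psi_1)$.
The diagram represents the vector of a labeled \emph{root edge}, from which all nodes are reachable.

A \emph{QMDD} is a LIMDD whose labels are scalars.
A \emph{tower} is a LIMDD with one node per level, in which the low labels are $I$, each high label is $0$ or in the Pauli group, and the root label is any LIM.
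\end{definition}

We use the same letter for a node and its vector, and do not count the leaf as a node when stating sizes.
By~\eqref{eq:pauli}, the amplitude of an edge $\lambda W_pv$ at $y$ is $(-1)^{b\cdot(y+a)}\lambda\,v(y+a)$.
Here $v(y+a)$ is an amplitude of the edge out of $v$ selected by the first bit of $y+a$.
Repeating this step reads any amplitude of an $n$-qubit LIMDD in time $O(n^2)$.

\subsection{Succinctness of LIMDDs}
\label{sec:succinct}

The \emph{graph state} of a graph with edge set $E$ has amplitudes $\prod_{\{i,j\}\in E}(-1)^{y_iy_j}$.
The \emph{cluster state} $G_n$ is the graph state of the $n\times n$ grid, and the \emph{pseudo cluster state} of~\cite{limdd} is $G'_n=(G_n,e^{i\pi/4}G_n)$.
A \emph{matrix product state} (MPS) on $N$ qubits expresses each amplitude as a matrix product $A_1^{y_1}\cdots A_N^{y_N}$.
Its \emph{bond dimension} is the largest side length of these matrices.

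\begin{theorem}[Succinctness]\label{thm:succinct}
\leavevmode
\begin{enumerate}
\item The vectors represented by towers are exactly the stabilizer states.
\item $G'_n$ is not a stabilizer state, but it has a LIMDD with $n^2+1$ nodes.
\item For $n\ge2$ and any qubit order, a QMDD for $G_n$ or $G'_n$ has at least $2^{\lceil n/2\rceil}$ nodes, and an MPS has bond dimension at least $2^{\lceil n/2\rceil}$.
\end{enumerate}
Since QMDDs are LIMDDs, the families of states with polynomial-size LIMDDs thus strictly contain the union of the stabilizer families and those with polynomial-size QMDDs.
\end{theorem}

The first two parts follow from a dimension count.

\begin{lemma}\label{lem:dim}
Let $\psi=(\psi_0,\psi_1)$ be an $(n+1)$-qubit vector with $\psi_0\ne\zero$.
Then $\dim S(\psi)\le\dim S(\psi_0)+1$, with equality if and only if $\psi_1=B\psi_0$ for some $B\in\Pauli_n\cup\{0\}$.
\end{lemma}
\begin{proof}
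If $\psi_1=\zero$, then $S(\psi)=\{0\}\times\F\times S(\psi_0)$ and equality holds.
Otherwise the bit $z$ in Lemma~\ref{lem:lift} is unique, so the elements of $S(\psi)$ with $x=0$ form a copy of $S(\psi_0)\cap S(\psi_1)$.
This gives the inequality.
It is tight exactly when $S(\psi_0)\subseteq S(\psi_1)$ and some element of $S(\psi)$ has $x=1$.
By~\eqref{eq:action}, the second condition says that $(\psi_0,\psi_1)=(\pm B\psi_1,B\psi_0)$ for some LIM $B$ and some sign.
As $B^2$ is a scalar, this means $\psi_1=B\psi_0$ and $B^2=\pm I$, which implies the first condition as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:succinct}]
\textbf{Part 1.}
We use induction on the number of qubits, the case of zero qubits being trivial.
Both properties depend only on the class of a nonzero vector $\psi$, so we may swap its halves to ensure $\psi_0\neq\zero$.
Lemma~\ref{lem:dim} shows inductively that $\dim S(\psi)$ is at most the number of qubits.
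It then shows that $\psi$ is a stabilizer state exactly when $\psi_0$ is one and $\psi_1=B\psi_0$ with $B\in\Pauli_n\cup\{0\}$.
Hence all nodes of a tower are stabilizer states.
Conversely, if $\psi$ is a stabilizer state, then $\psi_0=Aw$ for a LIM $A$ and a tower node $w$.
So $\psi=(I\otimes A)(w,\pm Bw)$ is represented by a tower.

\textbf{Part 2.}
A graph state has the form $(\phi,B\phi)$, where $\phi$ is the graph state without the top vertex and $B$ applies $Z$ to that vertex's neighbors.
So $G_n$ is a tower node, and one more node gives $G'_n$.
Elements of the Pauli group satisfy $B^4=I$, so none has eigenvalue $e^{i\pi/4}$.
By Lemma~\ref{lem:dim}, $G'_n$ is not a stabilizer state.

\textbf{Part 3.}
Let $L$ be the shortest initial segment of the qubit order that meets all rows of the grid or meets all columns.
By symmetry, suppose it meets all rows.
The last vertex of $L$ is then the only vertex of $L$ in its row, so that row is not contained in $L$.
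No other row is contained in $L$ either, since a shorter segment would then meet all columns.
Thus each row contains an edge with exactly one end in $L$.

Choose such an edge in rows $1,3,5,\dots$.
This gives $h=\lceil n/2\rceil$ edges, and the grid has no further edges among their endpoints.
Arrange the amplitudes in a matrix whose rows are indexed by the bits in $L$ and whose columns are indexed by the other bits.
Setting all bits except those of the $2h$ endpoints to $0$, including the extra bit of $G'_n$, leaves the Hadamard matrix $((-1)^{y\cdot y'})_{y,y'\in\F^h}$.
So the amplitude matrix has rank at least $2^h$.
In a QMDD, each of its rows is a multiple of a node on the level just below $L$.
In an MPS, it factors through the bond that follows $L$.
Both bounds follow.
\end{proof}

\section{Canonicity: Reduced LIMDDs from least keys}
\label{sec:canonicity}

We define reduced LIMDDs in Sec.~\ref{sec:form} and compute them in Sec.~\ref{sec:makeedge}.
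The outcome is the following theorem.

\begin{theorem}[Canonicity]\label{thm:canonical}
Fix the qubit order and the cost model of Sec.~\ref{sec:model}.
\begin{enumerate}
\item Each nonzero vector has exactly one reduced LIMDD.
Two such vectors have the same root node if and only if they are isomorphic.
\item Let $\psi_0,\psi_1$ be edges, not both zero, into reduced $n$-qubit nodes built by \makeedge{} (or into the leaf).
Then \makeedge{} returns the root edge of the reduced LIMDD of $(\psi_0,\psi_1)$ in time $O(n^3)$.
\item Any $m$-node LIMDD for a nonzero $n$-qubit vector can be reduced in time $O(mn^3)$, and the result has at most $m$ nodes.
\end{enumerate}
\end{theorem}

\subsection{LIMDD canonical form}
\label{sec:form}

We choose a \emph{representative} $\hat\phi$ for the class of each vector $\phi$, by induction on the number of qubits.
The zero vector represents itself, and every other representative will have amplitude $1$ at $0\dots0$.
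On zero qubits, the representatives are thus $1$ and $\zero$.

Suppose that the $n$-qubit representatives have been chosen, and totally ordered with $\zero$ last.
For an $n$-qubit vector $\phi$, let $p$ be least with $\phi\propto W_p\hat\phi$, and let $a$ be the $X$-part of $p$.
Since $W_p\ket{0\dots0}=\ket a$, we have
\begin{equation}\label{eq:name}
\phi=\alpha W_p\hat\phi\qquad\text{with }\alpha=\phi(a).
\end{equation}
We call this expression the \emph{name} of $\phi$.
The name of $\zero$ is $0\cdot W_0\zero$.

\begin{definition}[Key]
If the halves of $\psi\ne\zero$ have the names $\alpha W_su$ and $\beta W_tv$, then
\[
\key(\psi)=(u,\,v,\,s,\,t,\,\beta/\alpha),
\]
where $\beta/0=\infty$.
Keys are compared lexicographically.
\end{definition}

A key records the two names up to a common scalar.
Therefore
\begin{equation}\label{eq:key}
\key(\psi)=\key(\psi')\iff\psi\propto\psi'.
\end{equation}
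In particular, the class of $\psi$ has only finitely many keys.
Consider a member with the least key.
It has $u\le v$, since otherwise applying $X\otimes I$ would lower the key.
Hence $u\neq\zero$ and $\alpha\ne0$.
It also has $s=0$, since otherwise applying $I\otimes W_s$ would lower the key.
We define $\hat\psi$ as this member, scaled to have $\alpha=1$:
\begin{equation}\label{eq:node}
\hat\psi=(u,\lambda W_tv),\qquad\text{where }(u,v,0,t,\lambda)=\min_{k\in V_{n+1}}\key(W_k\psi).
\end{equation}
It inherits the amplitude $1$ at $0\dots0$ from $u$.
We order the new representatives by their keys, with $\zero$ last, which completes the induction.

\begin{definition}[Reduced LIMDD]
A LIMDD is \emph{reduced} if its nodes are distinct nonzero representatives and each edge, including the root edge, is the name of the vector it represents.
As $\zero$ is not a node, an edge named $0\cdot W_0\zero$ is drawn with label $0$ to the target of its sibling.
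\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}, part 1]
The root edge must be the name of the given vector, and the edges out of each node must be the names of its halves.
This prescribes exactly one diagram, and that diagram is reduced.
Its root node is the representative of the vector's class.
\end{proof}

\begin{remark}
By~\eqref{eq:node}, these diagrams obey the five rules of~\cite[Sec.~4.1]{limdd}: nodes are distinct, zero edges follow their siblings, children are ordered, low labels are $I$, and the high label is a function of the class.
In~\cite{limdd}, one may use any order on nodes and any such function that keeps the node in its class.
Existence and uniqueness hold in that generality too, by the same induction.
Each nonzero class has a member of the shape~\eqref{eq:node}, and by~\eqref{eq:action} the class determines the unordered pair of classes of the halves, hence the children.
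\end{remark}

\subsection{The \makeedge{} subroutine: The ties give the symmetries}
\label{sec:makeedge}

With each reduced node $v$ we store an echelon basis of $S(v)$, starting with the empty basis at the leaf.
An edge labeled $0$ is treated as an edge into $\zero$, with $S(\zero)=V_n$.
If we know $\hat\phi$ and any $r$ with $\phi\propto W_r\hat\phi$, then the name of $\phi$ has $p=\min(r+S(\hat\phi))$ by~\eqref{eq:coset}, and its scalar is one amplitude by~\eqref{eq:name}.
So naming an edge into a reduced node takes time $O(n^2)$.

Now let $\psi=(\psi_0,\psi_1)\neq\zero$ be given by edges $\psi_j=\alpha_jW_{r_j}v_j$ into $n$-qubit representatives.
By~\eqref{eq:action}, the halves of $W_k\psi$ are again edges into $v_0$ and $v_1$, so any one value $\key(W_k\psi)$ costs $O(n^2)$.
We must decide which $k$ to try.
The first four entries of the key are
\begin{equation}\label{eq:entries}
\key(W_{(x,z,q)}\psi)=\bigl(v_x,\ v_{1-x},\ \min(q+C_x),\ \min(q+C_{1-x}),\ \ast\,\bigr),
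\qquad C_j=r_j+S(v_j).
\end{equation}
For fixed $x$, the least possible value $(s_x,t_x)$ of the third and fourth entries is the least element of the affine space $(C_x\times C_{1-x})+\{(q,q):q\in V_n\}$.
It is attained exactly when $q$ lies in
\begin{equation}\label{eq:Q}
Q_x=(s_x+C_x)\cap(t_x+C_{1-x}),
\end{equation}
which is a coset of $S(v_0)\cap S(v_1)=S(\psi_0)\cap S(\psi_1)$.
Let $T_x$ be an affine basis of $Q_x$.
The \emph{candidates} are the $O(n)$ triples $(x,z,q)$ with $x,z\in\F$ and $q\in T_x$.
Algorithm~\ref{alg:makeedge} tries all of them, and Lemma~\ref{lem:ties} shows that this suffices.

\begin{algorithm}[ht]
\caption{$\makeedge(\psi_0,\psi_1)$ returns the name of $\psi=(\psi_0,\psi_1)\ne\zero$.}
\label{alg:makeedge}
\begin{algorithmic}[1]
\State Compute affine bases $T_0,T_1$ of the spaces $Q_0,Q_1$ in~\eqref{eq:Q}.
\State Compute $\key(W_k\psi)$ for each candidate $k$.
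\State Let $(u,v,0,t,\lambda)$ be the least of these keys, and $k_0,\dots,k_d$ the candidates attaining it.
\State Find or create the node $w=(u,\lambda W_tv)$, with $S(w)=\operatorname{span}\{k_0+k_1,\dots,k_0+k_d\}$.
\State \Return the name of $\psi$, using $\hat\psi=w$ and $\psi\propto W_{k_0}w$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Ties]\label{lem:ties}
Let $M$ be the set of all $k\in V_{n+1}$ that minimize $\key(W_k\psi)$.
Then $M$ is a coset of $S(\psi)$, and it is the affine hull of the candidates it contains.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:key} and~\eqref{eq:coset}.
For the second, take $k=(x,z,q)\in M$.
Then $q\in Q_x$ by~\eqref{eq:entries}, so $q=q_1+\dots+q_\ell$ with $\ell$ odd and all $q_j\in T_x$.
Each $q+q_j$ lies in $S(\psi_0)\cap S(\psi_1)$, and so lifts to $S(\psi)$ by Lemma~\ref{lem:lift}.
For $j<\ell$, adding this lift to $k$ gives a candidate $c_j=(x,z_j,q_j)\in M$.
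Put $c_\ell=k+c_1+\dots+c_{\ell-1}$.
This is a sum of an odd number of elements of $M$, so it lies in $M$.
It has the form $(x,z_\ell,q_\ell)$, so it is a candidate too.
Finally, $k=c_1+\dots+c_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}, parts 2 and 3]
By Lemma~\ref{lem:ties}, some candidate lies in $M$.
So Line~3 finds the minimum in~\eqref{eq:node}, and $w=\hat\psi$.
By the same lemma, $k_0,\dots,k_d$ affinely span a coset of $S(\psi)=S(w)$.
So Line~4 stores the correct space, and the algorithm is correct.

Lines~1 and~4 use a constant number of Gaussian eliminations and one lookup.
Lines~2 and~5 compute $O(n)$ names at a cost of $O(n^2)$ each; note that an amplitude of $\psi$ is an amplitude of an input edge.
Line~3 makes $O(n)$ comparisons of keys.
Each takes time $O(n)$, because equal nodes are recognized by their addresses, so that the comparison descends into at most one pair of nodes per level.
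The total is $O(n^3)$.

To reduce an arbitrary LIMDD, visit its nodes from the bottom up.
Replace each node by the edge that \makeedge{} returns for its two outgoing edges, or by a zero edge if both are zero, and multiply the new label into the labels of the incoming edges.
Then name the root edge and discard unreachable nodes.
This takes at most $m$ calls, each of which creates at most one node.
\end{proof}

\begin{example}
Take the Bell state $\psi=(u,Xu)$ with $u=\ket0$, and write $W_p$ in place of $p$.
Then $S(u)=\{I,Z\}$, $T_0=\{I,Z\}$ and $T_1=\{X,XZ\}$.
The eight candidates have keys $(u,u,I,X,\pm1)$.
If $1$ precedes $-1$, the ties are $I\otimes I$, $Z\otimes Z$, $X\otimes X$ and $XZ\otimes XZ$, which are the four symmetries of $\psi$.
\end{example}

\section{Related work}

The data structure, the two theorems, the separating states and the procedure for reading amplitudes are due to Vinkhuijzen et al.~\cite{limdd}.
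So is the plan of working bottom up while storing the symmetries of each node and minimizing a label lexicographically, with the scalar least significant.

The closest later work is that of Sanders et al.~\cite[Sec.~3]{sanders}.
Starting from the uniqueness theorem and the label classification of~\cite{limdd}, they find the least label by one Zassenhaus elimination on signed Pauli words.
They then solve the stabilizer equations, distinguishing zero from nonzero labels and diagonal from antidiagonal top operators.
Their formula for the diagonal stabilizers is a signed form of Lemma~\ref{lem:lift}, and their condition for an antidiagonal one reappears in Lemma~\ref{lem:dim}.
Sec.~\ref{sec:canonicity} needs only the former: zero edges, equal children and antidiagonal symmetries are all covered by Lemma~\ref{lem:ties}.
Their algorithm is faster than ours on nodes with a single child, where it takes time $O(n^2)$.
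Quist, de Colnet, Reps and Laarman~\cite{generalized} extend the five rules and the label classification to larger groups.

Two ideas are borrowed from graph isomorphism.
Computing a least representative together with the coset of maps onto it goes back at least to Babai and Luks~\cite{babailuks}.
Obtaining automorphisms from labelings that tie is the method of McKay~\cite{mckay}.
What we add is a key for which $O(n)$ candidates suffice.

For succinctness, \cite{limdd} proves that towers are closed under Clifford gates, and obtains its lower bounds from an isoperimetric inequality~\cite{lrt} and from the rank-width of the grid~\cite{jelinek}.
The rank-width result gives the larger exponent $n-1$, at the price of a much longer argument.
A count of stabilizers similar to Lemma~\ref{lem:dim} is used by Quist, Coopmans and Laarman~\cite{exact} to bound the width of a LIMDD.
Our lower bound keeps the induced matching of~\cite{limdd}, but finds it by the familiar device of looking at rows that meet both sides of a cut; see~\cite{cam} for a recent use in graph products.
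That rank bounds for MPS also apply to QMDDs follows from the conversion in~\cite{map}.

\section{Discussion}

We have proved the canonicity and succinctness theorems for Pauli-LIMDDs using only linear algebra.
We have not revisited the gate algorithms of~\cite{limdd} or its runtime comparisons between simulators.
Those algorithms call \makeedge{} and a routine for canonical root labels, and Algorithm~\ref{alg:makeedge} and the names~\eqref{eq:name} supply both within the original time bounds.

The argument uses two features of Pauli strings: they commute up to scalars, and a common symmetry of the two halves always lifts.
It would be interesting to know whether a short list of candidates also exists for the groups of~\cite{generalized}, where the first feature can fail.

\begin{thebibliography}{99}
\small

\bibitem{limdd}
L.~Vinkhuijzen, T.~Coopmans, D.~Elkouss, V.~Dunjko and A.~Laarman.
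LIMDD: A decision diagram for simulation of quantum computing including stabilizer states.
\emph{Quantum} 7, 1108 (2023). arXiv:2108.00931.

\bibitem{gottesman}
D.~Gottesman.
The Heisenberg representation of quantum computers.
arXiv:quant-ph/9807006 (1998).

\bibitem{ag}
S.~Aaronson and D.~Gottesman.
Improved simulation of stabilizer circuits.
\emph{Phys. Rev. A} 70, 052328 (2004).

\bibitem{bryant}
R.~E. Bryant.
Graph-based algorithms for Boolean function manipulation.
\emph{IEEE Trans. Comput.} 35, 677--691 (1986).

\bibitem{qmdd}
D.~M. Miller and M.~A. Thornton.
QMDD: A decision diagram structure for reversible and quantum circuits.
\emph{Proc. ISMVL} (2006).

\bibitem{sanders}
J.~Sanders, S.~Brand, A.-J. Quist and T.~Coopmans.
Faster algorithm for achieving minimal-size quantum decision diagrams.
arXiv:2606.24789 (2026).

\bibitem{babailuks}
L.~Babai and E.~M. Luks.
Canonical labeling of graphs.
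\emph{Proc. STOC}, 171--183 (1983).

\bibitem{mckay}
B.~D. McKay.
Practical graph isomorphism.
\emph{Congressus Numerantium} 30, 45--87 (1981).

\bibitem{generalized}
A.-J. Quist, A.~de Colnet, T.~Reps and A.~Laarman.
Generalized LIMDDs: Succinctness and canonicity for decision diagrams modulo a group.
arXiv:2609.35271 (2026).

\bibitem{lrt}
R.~J. Lipton, D.~J. Rose and R.~E. Tarjan.
Generalized nested dissection.
\emph{SIAM J. Numer. Anal.} 16, 346--358 (1979).

\bibitem{jelinek}
V.~Jel\'inek.
The rank-width of the square grid.
\emph{Discrete Appl. Math.} 158, 841--850 (2010).

\bibitem{exact}
A.-J. Quist, T.~Coopmans and A.~Laarman.
Exact quantum decision diagrams with scaling guarantees for Clifford+$T$ circuits and beyond.
arXiv:2602.17775 (2026).

\bibitem{cam}
T.~Cam, C.~Gavoille, Y.~Le Borgne and S.~Martiel.
Entanglement from expansion: Deterministic graphs of large rank-width.
arXiv:2606.07110 (2026).

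\bibitem{map}
L.~Vinkhuijzen, T.~Coopmans and A.~Laarman.
A knowledge compilation map for quantum information.
arXiv:2401.01322 (2024).

\end{thebibliography}

\end{document}
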